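# Exact Likelihoods from Explicit One-Step Integrators in Diffusion Models: A Sharp Barrier at Order Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Finzi et al. (2023) compute likelihoods of samples and events in a diffusion model from the Jacobian of a second-order Heun integrator. This is exact when the integrator is invertible. We determine how far the idea extends for exact scores, compactly supported data, and explicit one-step schemes that linearly combine denoiser values and Tweedie covariance–vector products.

From data to noise, every consistent scheme is non-injective for some data at every sufficiently small step size. For two-point data and a fixed logarithmic step, $N$ Heun steps give mass at least $c\,3^N$ to an event of probability zero. From noise to data, we prove that some fifth-order Runge–Kutta step is a diffeomorphism for all such data and all step sizes, and that no scheme of order six or more has this property. With logarithmic steps below a fixed constant, those schemes need $\Omega(R^2/\sigma_{\min}^2)$ steps to be injective for all data of radius $R$.

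## 1 Introduction

Estimating the probability of an extreme event with a diffusion model puts heavy demands on its likelihoods. Finzi et al. (2023) obtain $\log p(E)$ as the difference of two large and nearly equal log-likelihoods. To compute these precisely, they integrate the probability flow ODE with fixed Heun steps and differentiate the integrator itself. They treat each step as an invertible map, so that the change of variables formula holds even for large steps.

This proposal separates two sources of error. An invertible integrator defines a normalized density however coarse it is, and its order then governs how close that density is to the one defined by the ODE. Without invertibility, the formula need not define a probability distribution.

We ask two questions. First, *is the Heun likelihood normalized?* Second, *what is the highest order of an explicit one-step integrator whose likelihood is exact for every compactly supported data distribution?* We assume exact scores throughout, so the obstructions cannot be removed by better training.

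The answer to the first question is no. The total mass can grow exponentially in the number of steps, already for two data points on a line. Every consistent scheme in our class loses injectivity for some data when it runs from data to noise.

The answer to the second question is five, for integration from noise to data. The impossibility of order six assumes nothing about the conditioning of the inverse or the signs of the coefficients. It allows any number of stages, as well as products with the Tweedie covariance. The matching construction is one order above the classical limit of four for explicit strong-stability-preserving methods.

## 2 Related Work

**Likelihoods and invertibility.** Song et al. (2021) compute likelihoods with the continuous change of variables formula. Onken and Ruthotto (2020) observe that discretizing a continuous normalizing flow can destroy invertibility. Standard guarantees use a small Lipschitz constant (Behrmann et al., 2019) or a strongly convex potential (Huang et al., 2021). The first requires logarithmic steps of size $O(\sigma^2/R^2)$ for general data. The second covers the first-order DDIM step.

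**Reversible solvers.** EDICT (Wallace et al., 2023), the method of McCallum and Foster (2024), and Rex (Blasingame and Liu, 2026) are algebraically reversible, the last two at arbitrary order. They are bijections of a doubled state in $\mathbb R^{2d}$. This does not by itself give a bijection from noise to samples in $\mathbb R^d$, which is the property studied here.

**Runge–Kutta theory.** Inverting an explicit step means solving implicit Runge–Kutta equations. Their unique solvability was studied by Crouzeix, Hundsdorfer and Spijker (1983) and by Kraaijevanger and Schneid (1991). Our use of minors of Hadamard products follows Kraaijevanger (1991b). Our sum-of-squares argument adapts the one behind the order-four barrier for strong stability preservation (Kraaijevanger, 1991a; Ruuth and Spiteri, 2002). We know of no earlier determination of the highest order compatible with injectivity.

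**Other tools.** The construction starts from the leapfrog rule of Gragg (1965). It mixes two copies of the state, as do Pihajoki (2015) and EDICT, and uses order conditions in the form of Albrecht (1996). The counterexamples use Laplace's method and the lifting that represents power diagrams as sections of Voronoi diagrams.

## 3 Likelihoods of Discretized Flows

**Background.** Let $x=x_0+\sigma\xi$, where $\xi$ is standard Gaussian and $|x_0|\le R$. The denoiser $D(x,\sigma)=\mathbb E[x_0\mid x]$ is real analytic. Tweedie's formula gives $\nabla D=\hat\Sigma/\sigma^2$, where $\hat\Sigma=\mathrm{Cov}[x_0\mid x]$. Hence

$$|D|\le R,\qquad 0\preceq\nabla D\preceq (R^2/\sigma^2)I. \tag{1}$$

In particular, $D(\cdot,\sigma)$ is monotone. Along the noise levels $\sigma e^{-r}$, the probability flow ODE is

$$dx/dr=D(x,\sigma e^{-r})-x. \tag{2}$$

If $\lambda$ is the reciprocal noise level and $y=\lambda x$, it becomes

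$$dy/d\lambda=D(y/\lambda,1/\lambda). \tag{3}$$

**Folding.** Let $g$ be the Gaussian density at the highest noise level. An integrator $\Phi$ from data to noise reports the likelihood $\hat p(x)=g(\Phi(x))\,|\det\nabla\Phi(x)|$. By the area formula,

$$\int_E\hat p(x)\,dx=\int g(z)\,\#\{x\in E:\Phi(x)=z\}\,dz. \tag{4}$$

An integrator from noise to data reports $\hat q=g(z)/|\det\nabla\Phi(z)|$ for the sample $\Phi(z)$. For $z\sim g$ and $f\ge0$, the importance sampling estimate $f(\Phi(z))/\hat q$ has mean $\int f(x)\,\#\Phi^{-1}(x)\,dx$.

We say that $\Phi$ *folds* if the points with at least two preimages form a set of positive measure. A surjective integrator that folds has total mass above one in the first case and gives biased estimates in the second. For a diffeomorphism both formulas are exact.

## 4 Explicit One-Step Schemes

### 4.1 Schemes and their order

A *scheme* takes a step from $\sigma$ to $\sigma e^{-h}$. It denoises if $h>0$ and adds noise if $h<0$. For $j=1,\dots,s$ it forms

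$$X_j=\alpha_jx+\sum_{i<j}a_{ji}k_i,\qquad V_j=h\nu_jx+\sum_{i<j}v_{ji}k_i,\qquad \sigma_j=\sigma e^{-\gamma_jh}.$$

Each stage is of one of two types:

- a *mean stage* sets $k_j=hD(X_j,\sigma_j)$;
- a *covariance stage* sets $k_j=h\nabla D(X_j,\sigma_j)V_j$.

The output is $\Phi_h(x)=\alpha x+\sum_jb_jk_j$. All coefficients are scalar functions of $h$, smooth near $0$, with $\alpha(0)=\alpha_j(0)=1$.

The scheme has *order $p$* if $\Phi_h(x)$ differs from the solution of (2) by $O(|h|^{p+1})$, for every $x$, every $\sigma$, and all compactly supported data in every dimension.

This class contains explicit Runge–Kutta methods and their exponential versions, such as the single-step DPM-Solvers. Some time parametrizations give coefficients that also depend on $\sigma$. Freezing them at one value of $\sigma$ gives a scheme of the same order, by rescaling the data. Theorem 2 then applies at that noise level.

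### 4.2 The skeleton

Evaluate all coefficients at $h=0$, and replace $hD$ by a vector field $F$:

$$X_j=x+\sum_{i<j}a_{ji}k_i,\qquad V_j=\sum_{i<j}v_{ji}k_i,\qquad k_j=F(X_j)\ \text{ or }\ F'(X_j)V_j.$$

We call $S^F(x)=x+\sum_jb_jk_j$ the *skeleton*. It describes the scheme where $h$ is small but $h\nabla D$ is not. Without covariance stages, it is a Runge–Kutta step with matrix $A=(a_{ji})$, weights $b$ and nodes $c=A\mathbf 1$.

## 5 Results

### 5.1 The Heun likelihood is not normalized

Take the schedule $\sigma_t^2=\sigma_{\min}^2\big((\sigma_{\max}/\sigma_{\min})^{2t}-1\big)$ of Finzi et al. and the grid $t_i=1-i\Delta t$. Let $N$ be the last index with $\sigma_{t_N}\ge\sigma_{\min}$. Let $\hat p$ be the likelihood reported by Heun's method from $t_N$ to $1$.

**Theorem 1.** *Let the data be uniform on $\{-1,1\}$. Fix $\sigma_{\max}$ and $\eta=\Delta t\,\log(\sigma_{\max}/\sigma_{\min})\in(0,1]$. There is $c=c(\eta,\sigma_{\max})>0$ such that, for all sufficiently small $\sigma_{\min}$,*

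$$\int_{|x|<1/2}\hat p(x)\,dx\ \ge\ c\,3^N.$$

**Proof:** See Appendix A.

Here $N\sim\eta^{-1}\log(\sigma_{\max}/\sigma_{\min})$, and the event $|x|<1/2$ has probability zero under the data.

### 5.2 Order six is impossible

**Theorem 2.** *Consider either (a) a scheme of order at least one with $h<0$, or (b) a scheme of order at least six with $h>0$. There are $d$, $K$ and $h_0>0$, depending only on the scheme, with the following property. Whenever*

$$K\sigma^2/R^2\le|h|\le h_0,$$

*the step $\Phi_h$ is surjective and folds for some data supported in the ball of radius $R$ in $\mathbb R^d$.*

**Corollary.** *In either case, suppose the scheme connects $\sigma_{\min}$ and $\sigma_{\max}\ge2\sigma_{\min}$ in $N$ steps, each with $|h|\le h_0$. If the composition folds for no data of radius $R$ in $\mathbb R^d$, then $N\ge cR^2/\sigma_{\min}^2$, where $c>0$ depends only on the scheme.*

**Proof:** See Appendices B and C.

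For schemes without covariance stages, the step threshold is sharp up to a constant. By (1), $\|\nabla\Phi_h-I\|\le1/2$ once $|h|$ and $|h|R^2/\sigma^2$ are small enough. So the elementary Lipschitz condition is essentially the only guarantee these schemes can have for general data.

Appendix C also proves the same conclusions for the classical fourth-order Runge–Kutta method.

### 5.3 Order five is attained

**Theorem 3.** *There is an explicit Runge–Kutta method of order five, with nodes in $[0,1]$, with the following property. Applied to (3) with any positive step in $\lambda$, it is a diffeomorphism of $\mathbb R^d$, for every $d$ and all compactly supported data.*

**Proof:** See Appendix D.

In the variable $x$, this method is a scheme in the sense of Section 4. So five is exactly the highest order at which a scheme can be free of folds for all data. Appendix D also shows that Heun's method and the three-stage, third-order method of Shu and Osher (1988) are diffeomorphisms when applied to (3) with positive steps.

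If $p(E)>0$, the theorem also applies to the data conditioned on $E$. The unconditional and conditional samplers then have positive densities $\hat p$ and $\hat q$. For $x\sim\hat q$, the weight $\mathbf 1_E(x)\hat p(x)/\hat q(x)$ is an unbiased estimate of the probability that the unconditional sampler produces $E$, at every step size.

## 6 Conclusion

Differentiating an integrator gives exact likelihoods only if the integrator does not fold. For exact scores and the one-step schemes studied here, a guarantee for all compactly supported data requires integration from noise to data. In that direction the order can be raised from two to five, and no further, even with Tweedie covariance products. Appendix E discusses limitations.

## Appendix A: Mass of the Heun Likelihood

**Proof of Theorem 1.** The denoiser is $\tanh(x/\sigma^2)$, and the ODE is $\dot x=(\dot\sigma_t/\sigma_t)(x-D)$. For $0\le i\le N$, write $\sigma_i=\sigma_{t_i}$. Then

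$$\sigma_i^2=\sigma_{\max}^2e^{-2i\eta}-\sigma_{\min}^2,\qquad \kappa_i:=\Delta t\,\dot\sigma_{t_i}/\sigma_i=\eta\,(1+\sigma_{\min}^2/\sigma_i^2),$$

so $\eta\le\kappa_{i-1}\le\kappa_i\le2\eta$. The Heun step from level $i$ to level $i-1$ is the odd function

$$\Phi_i=\tfrac12(\mathrm{id}+E_{i-1}\circ E_i),\qquad E_i(x)=(1+\kappa_i)x-\kappa_i\tanh(x/\sigma_i^2).$$

Let $i\to\infty$. The following error terms are uniform over all $\sigma_{\min}$ with $N\ge i$. We have $E_i(\sigma_i^2/12)=-\kappa_i\tanh(1/12)+o(1)$ and $E_i(\sigma_i)=-\kappa_i+o(1)$. Both values are negative and bounded away from zero. Therefore

$$2\Phi_i(\sigma_i^2/12)=\kappa_{i-1}-(1+\kappa_{i-1})\kappa_i\tanh(1/12)+o(1)\ge\eta/2-o(1),$$

$$2\Phi_i(\sigma_i)=\kappa_{i-1}-\kappa_i-\kappa_{i-1}\kappa_i+o(1)\le-\eta^2+o(1).$$

Put $a=\eta^2/8$ and $I=(-a,a)$. There is $m=m(\eta,\sigma_{\max})$ such that, for $m<i\le N$,

$$\sigma_i<a,\qquad \Phi_i(\sigma_i^2/12)>a,\qquad \Phi_i(\sigma_i)<-a.$$

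The points $\pm\sigma_i^2/12$ cut $(-\sigma_i,\sigma_i)$ into three intervals, and each contains a preimage of every point of $I$. Thus every point of $I$ has at least $3^{N-m}$ preimages in $I$ under the first $N-m$ steps.

As $\sigma_{\min}\to0$, the composition of the last $m$ steps converges locally uniformly to a fixed analytic function. This function is a positive multiple of $x$ plus a bounded term, so it is not constant on $I$. For small $\sigma_{\min}$, the image of $I$ under those steps therefore contains a fixed interval $I'$.

By (4), $\int_I\hat p\ge3^{N-m}\int_{I'}g$. Since $g$ converges to the density of $\mathcal N(0,\sigma_{\max}^2)$, the theorem follows. ∎

## Appendix B: From Schemes to Skeletons

We first show that denoisers can imitate the gradient of any smooth, strongly convex function, across nearby noise levels.

**Lemma 1.** *Let $\psi$ be smooth with positive definite Hessian on an open convex set $\Omega\subset\mathbb R^n$, and let $C\subset\Omega$ be compact. There are a constant $c_\psi$ and functions $\psi_\beta(x)$, smooth in $(x,\beta)\in\mathbb R^n\times(0,\infty)$, with two properties.*

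*(i) As $\beta\to\infty$, $\nabla\psi_{\beta e^{2r}}(x)\to\nabla\psi(x)$ with all derivatives in $(x,r)$, uniformly on $C\times[-1,1]$.*

*(ii) For all $L,\ell>0$ and $m\ge1$, there are data in $\mathbb R^n\times\mathbb R^m$ of radius at most $c_\psi(L+\ell)$ such that, for all $x$ and $\sigma$,*

$$D((\ell x,0),\sigma)=\big(L\nabla\psi_{L\ell/\sigma^2}(x),\,0\big).$$

*On $\mathbb R^n\times\{0\}$, the $\mathbb R^m$ block of $\nabla D$ is $(\varrho/m)I$, for a scalar function $\varrho$ that does not depend on $m$.*

**Proof.** Let $\chi$ be a smooth probability density, compactly supported in $\Omega$ and positive on $C$. Put $\phi(u)=\nabla\psi(u)\cdot u-\psi(u)$ and

$$\psi_\beta(x)=\frac1\beta\log\int\chi(u)\,e^{\beta(\nabla\psi(u)\cdot x-\phi(u))}\,du.$$

For $x,u\in\Omega$, Taylor's formula gives

$$\nabla\psi(u)\cdot x-\phi(u)=\psi(x)-(u-x)^\top Q(x,u)(u-x),$$

where $Q$ is smooth and positive definite. Substitute $u=x+\epsilon w$ with $\epsilon=\beta^{-1/2}$. This gives $\nabla\psi_\beta=\nabla\psi+\epsilon^2\nabla_x\log\mathcal I(x,\epsilon)$, where

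$$\mathcal I(x,\epsilon)=\int\chi(x+\epsilon w)\,e^{-w^\top Q(x,x+\epsilon w)w}\,dw.$$

Every derivative of the integrand is bounded by a polynomial in $w$ times a fixed Gaussian. So $\mathcal I$ is smooth and positive near $C\times\{0\}$, which proves (i).

For (ii), draw $u\sim\chi$ and an independent uniform unit vector $\omega\in\mathbb R^m$. Set $x_0=(L\nabla\psi(u),z(u)\omega)$, where $z(u)\ge0$ is defined by

$$|x_0|^2=2L\ell\,\phi(u)+L^2\max|\nabla\psi|^2+2L\ell\max|\phi|.$$

The maxima are over the support of $\chi$, and the radius bound follows. Given the observation $(\ell x,0)$, the vector $\omega$ is still uniform and independent of $u$. The posterior density of $u$ is proportional to

$$\chi(u)\exp\!\big(L\ell\,(\nabla\psi(u)\cdot x-\phi(u))/\sigma^2\big).$$

This gives the formula for $D$. The claim about $\nabla D$ holds with $\varrho$ equal to the posterior mean of $z(u)^2/\sigma^2$. ∎

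We will use the following standard device twice.

**Doubling.** On $\mathbb C^{2n}$, choose linear coordinates $(q,q')$ in which $\sum_ix_i^2=2q\cdot q'$. For a polynomial field $f$ on $\mathbb C^n$, the gradient of $\psi=q'\cdot f(q)$ has $q$-component $f(q)$. Skeletons commute with linear changes of coordinates. Hence the $q$-components of the stages and output of $S^{\nabla\psi}$ are those of $S^f$.

**Lemma 2.** *If a scheme has order $p$, then for every smooth field $F$, $S^{\epsilon F}(x)$ agrees with the time-$\epsilon$ flow of $F$ up to $O(\epsilon^{p+1})$.*

**Proof.** Take $\sigma=1$. For a smooth field $G(x,r)$, replace $hD(\cdot,e^{-r})$ in the scheme by $\epsilon G(\cdot,r)$. Subtract the time-one solution of $dx/dt=\epsilon G(x,ht)-hx$, and call the difference $\mathcal E(\epsilon,h)$.

The Taylor coefficient $P_{ij}$ of $\epsilon^ih^j$ in $\mathcal E$ is a polynomial in $x$ and the derivatives of $G$ at $(x,0)$. It is homogeneous of degree $i$ in $G$. The error of the scheme is $\mathcal E(h,h)$, and the error of the skeleton is $\mathcal E(\epsilon,0)$.

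Let $\psi$ have positive definite Hessian at $x$. Apply Lemma 1 near $x$ with $L=\ell=\sqrt\beta$, and rescale space by $\ell$. The subspace $\mathbb R^n\times\{0\}$ is invariant under the scheme and the flow. The order assumption therefore gives

$$\sum_{i+j=k}P_{ij}=0\quad(k\le p)\qquad\text{for }G=\nabla\psi_{\beta e^{2r}}.$$

Letting $\beta\to\infty$ gives the same identity for $G=\nabla\psi$. Replacing $\psi$ by its positive multiples separates the degrees, so $P_{k0}=0$.

Thus $P_{k0}$, as a polynomial in the derivatives of $\psi$, vanishes on a nonempty open set. It then vanishes for all complex polynomials $\psi$. By doubling, it vanishes for all polynomial fields, and hence for all smooth fields. ∎

**Lemma 3.** *Fix a sign $\pm$, and let $\psi$ and $\Omega$ be as in Lemma 1. Suppose that at some $x_*$ the stage points of $S^{\pm\nabla\psi}$ lie in $\Omega$ and $\det\nabla S^{\pm\nabla\psi}(x_*)<0$. Then the conclusions of Theorem 2 and its corollary hold for steps with $\pm h>0$.*

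**Proof.** Let $C$ be a compact neighbourhood of the stage points. By Lemma 1(i), we can fix $\beta$ with $\det\nabla S^{\pm\nabla\psi_\beta}(x_*)<0$.

Use the data of Lemma 1(ii) with $\ell=\sigma\sqrt{\beta|h|}$ and $L=\ell/|h|$. For $|h|\le1$ their radius is at most $\sigma\sqrt{K/|h|}$, where $K=4c_\psi^2\beta$. Moreover,

$$hD((\ell x,0),\sigma_j)=\big(\pm\ell\,\nabla\psi_{\beta e^{2\gamma_jh}}(x),\,0\big).$$

So $x\mapsto\Phi_h(\ell x,0)/\ell$ does not depend on $\sigma$ or $m$. It converges locally in $C^1$ to $S^{\pm\nabla\psi_\beta}$ as $h\to0$. For $|h|\le h_0$, its Jacobian determinant at $x_*$ is therefore negative.

The full Jacobian at $(\ell x_*,0)$ is block triangular, and its $\mathbb R^m$ block is a scalar multiple of the identity. Each stage enters this block through $\varrho/m$ or a derivative of $\varrho/m$. The scalar is thus a polynomial in $1/m$ of degree at most $s$, with constant term $\alpha(h)>0$.

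This polynomial is nonzero for some $m\in\{2,4,\dots,2s+2\}$. Since $m$ is even, the full determinant is then negative. Padding the data with zero coordinates multiplies it by a power of $\alpha(h)$, so we may take $d=n+2s+2$.

Now consider any step and any data of radius at most $\sigma\sqrt{K/|h|}$. For small $h_0$, (1) gives $\|h\nabla D\|\le2K$ at all stages. By induction, $|k_j|\le O(|h|)|x|+\text{const}$, where the implied constant depends only on the scheme and $K$. After decreasing $h_0$,

$$|\Phi_h(x)-x|\le|x|/2+\text{const}. \tag{5}$$

So $\Phi_h$ is proper and has degree one. It is surjective, and the signs of its Jacobian determinant at the preimages of a regular value sum to one. For our data, every regular value near $\Phi_h(\ell x_*,0)$ has a preimage of negative sign, and hence at least three preimages. By Sard's theorem, $\Phi_h$ folds.

For the corollary, let step $i$ start at level $\sigma^{(i)}$ and have size $h_i$. Put $R_i=\sigma^{(i)}\sqrt{K/|h_i|}$. Suppose $\min_iR_i\le R$, and use the data constructed for a minimizing step. That step folds, and every step satisfies (5).

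All steps are then surjective and analytic. Their Jacobian determinants are nonzero almost everywhere, so they map sets of positive measure to sets of positive measure. Hence the composition folds.

A composition that never folds must therefore have $|h_i|<K(\sigma^{(i)})^2/R^2$ for all $i$. The steps meeting $[\sigma_{\min},2\sigma_{\min}]$ have total length at least $\log2$ and start at levels at most $2e^{h_0}\sigma_{\min}$. This gives $N\ge cR^2/\sigma_{\min}^2$. ∎

## Appendix C: The Order Barrier

**Proof of Theorem 2.** We verify the hypothesis of Lemma 3, with sign $-$ in case (a) and sign $+$ in case (b).

**Step 1: a minimal representation.** Represent the map $F\mapsto S^F$ in the form of Section 4.2 with as few stages as possible. Write $s$ for their number and $a_j,v_j\in\mathbb R^s$ for the coefficient rows. Then:

- mean stages have pairwise distinct rows $a_j$;
- covariance stages with a common row $a_j$ have linearly independent rows $v_j$;
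- every stage is used by a later stage or by the output.

If any of these failed, some stage would be unused or a linear combination of earlier stages, and could be removed.

**Step 2: independent stages.** By the first two properties, Hermite interpolation gives a polynomial field $f$ on $\mathbb R^s$ with $f(a_j)=e_j$ at mean stages and $f'(a_j)v_j=e_j$ at covariance stages. Here $e_j$ is the $j$th basis vector. Starting from $x=0$, the skeleton $S^f$ has $k_j=e_j$.

By doubling, the vectors $k_j$ of $S^{\pm\nabla\psi}$ at $0$ are linearly independent for some complex polynomial $\psi$ in $2s$ variables. Let its degree be at most $2m$, with $m\ge1$.

Independence follows from the nonvanishing of a minor, which is a polynomial in the coefficients of $\psi$. The determinant $\det\nabla S^{\pm\nabla\psi}(0)$ is another such polynomial, and it equals $1$ at $\psi=0$. Both are therefore nonzero for a dense set of real $\psi$ of degree at most $2m$. Choose one close to $|x|^2+|x|^{2m}$, so that its Hessian is positive definite everywhere.

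If the determinant is negative, we are done. Assume it is positive.

**Step 3: two extra coordinates.** For a smooth field $H(x)$ of positive definite $2\times2$ matrices, set

$$\Psi(x,w)=\psi(x)+\tfrac12w^\top H(x)w.$$

For any ball $\mathcal B$, the Hessian of $\Psi$ is positive definite on a convex neighbourhood of $\mathcal B\times\{0\}$. Starting from the origin, all stage points have $w=0$. The Jacobian of $S^{\pm\nabla\Psi}$ there is block diagonal, with blocks $\nabla S^{\pm\nabla\psi}(0)$ and $J$, where

$$J=I+\sum_jb_jW_j,\qquad U_j=I+\sum_{i<j}a_{ji}W_i,$$

$$W_j=H_jU_j\ \ \text{(mean stage)},\qquad W_j=H_j\sum_{i<j}v_{ji}W_i+T_jU_j\ \ \text{(covariance stage)}.$$

Here $H_j=\pm H(X_j)$ and $T_j=\pm\partial_{V_j}H(X_j)$.

By Step 2, distinct rows give distinct stage points, and the vectors $V_j$ at a common point are independent. We can therefore prescribe arbitrary positive definite values of $H$ at the distinct points, and arbitrary symmetric matrices $T_j$. It remains to make $\det J<0$. By continuity, semidefinite values of $H$ suffice.

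**Step 4: covariance stages force a fold.** Suppose there is a covariance stage, and let $j$ be the last one. Let all $H_i$ and $T_i$ act on the first coordinate only, so that they are scalars. Set $T_i=0$ for $i\ne j$.

Then $\det J$ is affine in $T_j$, with slope

$$U_j\Big(b_j+\sum_{r\ge1}\ \sum_{j<i_1<\dots<i_r}b_{i_r}H_{i_r}a_{i_ri_{r-1}}\cdots H_{i_1}a_{i_1j}\Big).$$

The later stages are mean stages at distinct points, so different chains give different monomials. Since every stage is used, some coefficient is nonzero. Also, $U_j$ is a polynomial with constant term $1$. The slope is thus nonzero for some admissible values of $H$, and a suitable $T_j$ makes $\det J<0$.

We may now assume that the skeleton is a Runge–Kutta method $(A,b)$. By Lemma 2, it satisfies Butcher's conditions up to the order of the scheme. These conditions are necessary and sufficient for that order on all smooth fields (Hairer et al., 1993, Section II.2).

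In case (a), $\sum_jb_j=1$, so some $b_j>0$. Take $H_j=-\mathrm{diag}(2/b_j,0)$ and all other $H_i=0$. Then $\det J=-1$, which settles this case.

**Step 5: minors.** In case (b), suppose for contradiction that $\det J\ge0$ for all $H_j\succeq0$. Take $H_j=\theta_jg_jg_j^\top$, with $\theta_j\ge0$ and unit vectors $g_j\in\mathbb R^2$. Let $\Gamma$ have columns $g_j$, and put

$$G=\Gamma^\top\Gamma,\qquad \Theta=\mathrm{diag}(\theta),\qquad B=\mathrm{diag}(b),\qquad M=\mathbf 1b^\top-A.$$

With $\circ$ denoting the entrywise product, the recursion gives

$$J=I+\Gamma B\Theta\,\big(I-(A\circ G)\Theta\big)^{-1}\Gamma^\top.$$

The inverted matrix is unit lower triangular. By Sylvester's determinant identity, $\det J=\det(I+(M\circ G)\Theta)$. Set some $\theta_j$ to zero and send the others to infinity. It follows that every principal minor of $M\circ G$ is nonnegative.

The $1\times1$ minors give $b_j\ge0$. The $2\times2$ minors with $g_i=g_j$ give $b_ja_{ji}\ge0$.

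Next, let $k<i<j$ satisfy $b_k=b_i=a_{jk}=0$. The corresponding block of $M$ has rows $(0,0,b_j)$, $(-a_{ik},0,b_j)$ and $(0,-a_{ji},b_j)$. So the minor is

$$b_ja_{ji}a_{ik}\,G_{ki}G_{ij}G_{jk}.$$

The product of Gram entries is $1$ for equal vectors and $-1/8$ for vectors at mutual angles of $120^\circ$. Therefore

$$b_k=b_i=a_{jk}=0\ \Longrightarrow\ b_ja_{ji}a_{ik}=0. \tag{6}$$

**Step 6: the contradiction.** Let $\mathcal S=\{i:b_i>0\text{ or }(b^\top A)_i>0\}$. We claim that $i\in\mathcal S$ and $a_{ik}\ne0$ imply $k\in\mathcal S$.

If $b_i>0$, then $(b^\top A)_k\ge b_ia_{ik}>0$. If $b_i=0$, choose $j$ with $b_ja_{ji}>0$. An index $k\notin\mathcal S$ would have $b_k=a_{jk}=0$, contradicting (6). This proves the claim.

Let $\tau=Ac-c^2/2$, where products of vectors are entrywise. The conditions of order five include

$$b\cdot(Ac)^2=\tfrac1{20},\qquad b\cdot(c^2Ac)=\tfrac1{10},\qquad b\cdot c^4=\tfrac15.$$

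The conditions of order six give the values $\frac1{120},\frac1{60},\frac1{30}$ when $b^\top$ is replaced by $b^\top A$. Hence

$$\sum_ib_i\tau_i^2=0,\qquad \sum_i(b^\top A)_i\tau_i^2=0.$$

All terms are nonnegative, so $\tau=0$ on $\mathcal S$.

Since $b\cdot c=1/2$, there is a first index $i\in\mathcal S$ with $c_i\ne0$. By the claim, $(Ac)_i=0$. Thus $\tau_i=-c_i^2/2\ne0$, a contradiction. ∎

**The classical fourth-order method.** Its rows are distinct, so Steps 2, 3 and 5 apply. On stages $1,3,4$, dividing each column of $M$ by its weight gives the rows $(1,1,1)$, $(1,1,1)$ and $(1,-2,1)$. Take $g_1,g_3,g_4$ at angles $0^\circ,30^\circ,-30^\circ$. The minor of $M\circ G$ is $-\frac38b_1b_3b_4<0$, so Lemma 3 applies.

## Appendix D: An Invertible Method of Order Five

In a positive step for (3), each stage calls a smooth, bounded, monotone map. We write $F$ for each of these maps, with the step size absorbed.

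The step is the identity plus a bounded map, so it is proper. If it is injective with nonsingular Jacobian, its image is open and closed, and it is a diffeomorphism. Below, $\Delta$ denotes the difference between two runs with $\Delta y\ne0$. Each argument applies equally to directional derivatives, which gives nonsingularity.

### D.1 Orders two and three

Let $X=y+F(y)$, $u=\Delta y$ and $v=\Delta X$. Monotonicity gives $\langle u,v\rangle\ge|u|^2$, so $|v|\ge|u|$.

Heun's output is $(y+X+F(X))/2$. Its difference has positive inner product with $v$, so it is nonzero.

The Shu–Osher method sets $X'=(3y+X+F(X))/4$ and outputs $(y+2X'+2F(X'))/3$. If the output difference vanished, monotonicity at $X'$ would give $|4\Delta X'+u|\le|u|$. This is impossible, because

$$\langle4\Delta X'+u,\,v\rangle\ge4|u|^2+|v|^2>|u||v|.$$

### D.2 Two-register programs

Start with two registers $X=Z=y$. Allow the following operations, and output the final $Z$:

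1. $Z\leftarrow Z+bF(X)$, with $b\ge0$.
2. $X\leftarrow X+aF(Z)$, with $a\ge0$.
3. *Mixing:* record the current $Z$, and set $X\leftarrow\frac12(X+Z)+\sum_l\epsilon_lZ^{(l)}$. The sum runs over all records so far, and $\sum_l\epsilon_l=0$.

Such a program is an explicit Runge–Kutta method whose stages are the calls to $F$. Only the calls $F(X)$ have nonzero weight in the output.

**Lemma 4.** *A program with $m$ mixings, all with $|\epsilon_l|\le2^{-m}/m$, is injective with nonsingular Jacobian.*

**Proof.** Let $P=\langle\Delta X,\Delta Z\rangle$, which is initially $|\Delta y|^2$. By monotonicity, operations 1 and 2 do not decrease $P$. Let $\zeta_j$ be the difference of the $j$th record. The $j$th mixing replaces $P$ by

$$\tfrac12P+\tfrac12|\zeta_j|^2+\sum_{l\le j}\epsilon_{jl}\langle\zeta_l,\zeta_j\rangle.$$

At the end, by the Cauchy–Schwarz inequality,

$$2^mP\ \ge\ |\Delta y|^2+\sum_j|\zeta_j|^2-\frac1m\Big(\sum_j|\zeta_j|\Big)^2\ \ge\ |\Delta y|^2.$$

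So $\Delta Z\ne0$. ∎

Our program will have $30$ mixings. Put $\epsilon_*=2^{-30}/30$. This tolerance does not depend on the number of other operations.

### D.3 Order conditions

Identify a register value $y+\sum_iw_iF_i$ with its coefficient row $w$. Its *time* is $w\cdot\mathbf 1$, and its *defects* are

$$\tau_k(w)=w\cdot c^{k-1}-(w\cdot\mathbf 1)^k/k,\qquad k=2,\dots,5.$$

Let $\tau_k$ also denote the vector of defects of the stages, so that $Ac^{k-1}=c^k/k+\tau_k$.

Substitute these identities into Butcher's seventeen conditions for order five. After the total time is rescaled to one, the conditions hold provided that $\tau_2(b)=\dots=\tau_5(b)=0$ and that $b$ is orthogonal to the following twelve vectors:

$$\tau_2,\quad c\tau_2,\quad c^2\tau_2,\quad \tau_2^2; \tag{7}$$

$$A\tau_2,\quad cA\tau_2,\quad A(c\tau_2),\quad A^2\tau_2; \tag{8}$$

$$\tau_3,\quad c\tau_3,\quad A\tau_3;\qquad \tau_4. \tag{9}$$

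We will arrange that $\tau_2(X)=0$ at every call $F(X)$. This gives (7).

To track the remaining conditions, define four linear functionals:

$$\pi_1(w)=w\cdot\tau_2,\quad \pi_2(w)=w\cdot(c\tau_2),\quad \pi_3(w)=w\cdot A\tau_2,\quad \pi_4(w)=w\cdot\tau_3.$$

Their values at the stages are the entries of $A\tau_2$, $A(c\tau_2)$, $A^2\tau_2$ and $A\tau_3$. Adding $aF(W)$ to a register, where $W$ has time $t$, changes them by

$$a\,\big(\tau_2(W),\ t\,\tau_2(W),\ \pi_1(W),\ \tau_3(W)\big). \tag{10}$$

In particular, $\pi_1(Z)=\pi_2(Z)=0$ throughout.

### D.4 Proof of Theorem 3

The first phase makes all errors small. The second phase, which has a fixed number of operations, cancels them exactly.

**Phase 1.** Cover the time interval $[0,4]$ with leapfrog steps of length $\eta=1/n$:

$$Z\leftarrow Z+\tfrac\eta2F(X),\qquad X\leftarrow X+\eta F(Z),\qquad Z\leftarrow Z+\tfrac\eta2F(X).$$

At times $0,1,2,3,4$, mix with all $\epsilon_l=0$, and call the records $Y_0,\dots,Y_4$.

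Each step applies the midpoint rule to $X$ and the trapezoidal rule to $Z$. Both rules integrate linear functions exactly. So the registers have equal times and $\tau_2=0$ after each whole step, and mixing preserves this. In particular, $\tau_2(X)=0$ at every call $F(X)$.

Every register value is an average of composite rules of mesh $\eta$, possibly followed by half an Euler step. Its row is nonnegative and has sum at most $4$. Hence the following numbers are $O(\eta^2)$:

- the defects and the values of $\pi_1,\dots,\pi_4$ for $Y_0,\dots,Y_4$ and the final $X$;
- the contributions of Phase 1 to the eight inner products of $b$ with the vectors in (8) and (9).

Collect them in a vector $z$. Its dimension does not depend on $n$, and $z\to0$ as $n\to\infty$.

**Phase 2.** Fix a small $\delta>0$ and put $t_g=4+g\delta$. Let $c_1<\dots<c_{25}$ be the five-point Gauss nodes of the five intervals $[t_{g-1},t_g]$. The free variables are $\theta\in\mathbb R^4$ and $u,v\in\mathbb R^{25}$. Set $\theta_5=0$.

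We will also fix numbers $e_1,\dots,e_{24}$ with $|e_k|<\epsilon_*/2$. For $j=1,\dots,25$, perform the following round.

- If $j\in\{6,11,16,21\}$, set $X\leftarrow X+\delta F(Z)$.
- Mix: set $X\leftarrow\frac12(X+Z)+\sum_{l=0}^4\epsilon_{jl}Y_l$. If $j=25$, also add $\sum_{k\le24}e_kb_kF(X_k)$. Call the result $X_j$.
- Set $Z\leftarrow Z+b_jF(X_j)$.

Each $b_kF(X_k)$ is a difference of consecutive records. So the extra term in round $25$ is an allowed part of the mixing, with coefficients below $\epsilon_*$ in absolute value.

The weights $b_j$ are determined by requiring that, after round $5g$, the register $Z$ have

$$\text{time }t_g,\qquad \tau_2=\theta_g,\qquad \tau_3=\tau_4=\tau_5=0.$$

For each $g$ this is a Vandermonde system in five weights. At $z=0$ and $\theta=0$ its solution is the vector of Gauss weights, which are positive. The case $g=5$ gives $\tau_2(b)=\dots=\tau_5(b)=0$.

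The coefficients $\epsilon_{jl}$ are determined by $\sum_l\epsilon_{jl}=0$ and by requiring that $X_j$ have

$$\text{time }c_j,\qquad \tau_2=0,\qquad \tau_3=u_j,\qquad \tau_4=v_j.$$

These requirements prescribe $w\cdot c^{k-1}$ for $k=1,\dots,4$, so they form a linear system. At $z=0$ its matrix has columns $(1,l,l^2/2,l^3/3,l^4/4)$ for $l=0,\dots,4$, and is invertible.

At $(z,\theta,u,v)=0$, these four moments of both registers stay within $O(\delta)$ of their values at time $4$. So the right-hand side of the system is $O(\delta)$, uniformly in $e$. Fix $\delta$ so small that all $|\epsilon_{jl}|<\epsilon_*/2$ at this point. Lemma 4 then applies whenever $(z,\theta,u,v)$ is small.

**The remaining equations.** By (10) and the two linear systems, the eight inner products from (8) and (9) form a smooth function $\mathcal R(z,\theta,u,v)$ near $0$. This function does not depend on $n$.

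We compute it at $z=0$, where the terms $\epsilon_{jl}Y_l$ do not affect $\pi_1,\dots,\pi_4$. The call $F(Z)$ in round $5g+1$ adds $\delta\theta_g(1,t_g,0,0)$ to these four values of $X$. Each mixing halves $\pi_1$ and $\pi_2$. Thus

$$\pi_1(X_j)=\delta\sum_{5g<j}2^{5g-j}\theta_g,\qquad \pi_2(X_j)=\delta\sum_{5g<j}2^{5g-j}t_g\theta_g.$$

Through the averaging, the increment $b_kF(X_k)$ enters $X_j$ with coefficient $1-2^{k-j}$ for $j>k$. Put

$$\omega_k=\sum_{j>k}b_j(1-2^{k-j})+b_{25}e_k,\qquad e_{25}=0.$$

The four inner products from (8) are then

$$\delta\sum_{g=1}^4\theta_g\sum_{j>5g}2^{5g-j}b_j\,(1,\ c_j,\ t_g,\ \omega_j). \tag{11}$$

The four from (9) are

$$\sum_jb_ju_j\,(1,\ c_j,\ \omega_j)\qquad\text{and}\qquad\sum_jb_jv_j. \tag{12}$$

So $\mathcal R(0)=0$. The derivative at $0$ in $(\theta,u,v)$ is block diagonal, and is given by (11) and (12) with the Gauss weights. We show that it is onto for a suitable $e$.

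The $v$ block has rank one. The $u$ block has rank three unless $\omega$ lies in the span of $\mathbf 1$ and $(c_j)$. As $e$ varies, $(\omega_1,\dots,\omega_{24})$ ranges affinely over an open set, so this excludes only a null set of $e$.

For the $\theta$ block, divide column $g$ by its first entry. The first three entries become $(1,\bar c_g,t_g)$, where $\bar c_g$ is the mean of the $c_j$ with $j>5g$ under the weights $2^{-j}b_j$. The groups of nodes are translates of one another, so

$$\bar c_g=t_g+\text{const}+\delta\mu_g,$$

where $\mu_g$ is the mean of $i\in\{0,\dots,4-g\}$ under the weights $32^{-i}$. We have

$$\mu_4=0,\qquad \mu_3=\tfrac1{33},\qquad \mu_2=\tfrac{34}{1057}.$$

These are not in arithmetic progression. So $\bar c_g$ is not an affine function of $t_g$, and the first three rows are independent.

The fourth row depends on $(e_6,e_{11},e_{16},e_{21})$ through a triangular affine map with nonzero diagonal. It therefore lies outside the span of the first three rows except for a null set of $e$. Fix $e$ outside both null sets.

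By the implicit function theorem, for every small $z$ there is a solution $(\theta,u,v)$ of $\mathcal R=0$, and it tends to $0$ with $z$. Take $n$ large. The resulting program satisfies the hypothesis of Lemma 4 and all the conditions of Section D.3.

Its stage times lie in $[0,t_5]$. Dividing its Runge–Kutta coefficients by $t_5$ amounts to replacing $F$ by the monotone map $F/t_5$. This gives the required method. ∎

## Appendix E: Limitations

**Scope.** The barrier concerns the one-step schemes of Section 4. It does not cover multistep methods, implicit methods, or coefficients that adapt to the state. The positive results need a bounded monotone denoiser. Exact unconditional and conditional denoisers have this property for compactly supported data, but learned or approximately guided ones need not. Exactness refers to the density of the discrete sampler, which still differs from the data distribution.

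**Worst-case data.** The data in Theorem 2 depend on the scheme and the step, and we do not bound the probability of the folded region from below. In Theorem 1, the excess mass that we exhibit lies between the data points. We do not claim that folding caused the miscalibration observed by Finzi et al.

**Computational cost.** Theorem 3 is an existence result. Its method has many stages, and we give no numerical tableau. The methods of orders two and three in Section D.1 can be used directly. With any of these methods, the likelihood of a generated sample is available along its own trajectory. The likelihood of any other point requires solving for its unique preimage.
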